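\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Conditional Berry--Esseen Bounds and Exponential Tails Imply the
Koml\'os--Major--Tusn\'ady Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Koml\'os--Major--Tusn\'ady coupling of partial sums with
Brownian motion, with its optimal error $O(\log n)$, exists for every real
sequence that satisfies two one-dimensional conditions uniformly given the past.
These are the Berry--Esseen bound of order $n^{-1/2}$ for each sum of $n$
consecutive terms, and an exponential tail bound for each term. Nothing else is
assumed about the dependence. A variant that allows exceptional pasts gives the
error $O((\log n)^2)$ for bounded, stationary, geometrically strongly mixing
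sequences with positive limiting variance, and for the range of simple random
walk in dimension at least five.

\textit{AMS Subject Classification:} MSC 60E15; MSC 60F17; MSC 60F05.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be real random variables adapted to a filtration
$(\mathcal F_m)_{m\ge0}$, and let $P_m$ and $E_m$ stand for probability and
expectation given $\mathcal F_m$. Put $S(k,l)=X_k+\cdots+X_l$, $S_n=S(1,n)$ and
$M(k,l)=\max_{k\le j\le l}|S(k,j)|$. Kevei and Mason \cite{KM1,KM2} considered
Bernstein-type bounds
\begin{equation}
P\{|S(m+1,m+n)|>t\}\le c_1\exp\left\{-\frac{c_2t^2}{n+g_n(t)}\right\},
\label{KM}
\end{equation}
valid for all $m$, $n$ and $t$. They proved that such a bound passes to
$M(m+1,m+n)$, with any smaller constant in place of $c_2$ and a larger one in
place of $c_1$. They need monotonicity and growth conditions on $g_n$, but no
condition on the dependence. Thus information about one sum at a time can
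control the whole path.

We ask whether the same is true of normal approximation. For one sum the
classical estimate is the Berry--Esseen theorem. For the whole path it is the
following theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. Throughout, $B$
is a standard Brownian motion, and the probability space is enlarged when
necessary.

\begin{thm}
\label{T1} Let $X_1,X_2,\ldots$ be i.i.d., with mean $0$, variance $1$ and
$Ee^{s|X_1|}<\infty$ for some $s>0$. Then there are a constant $C$ and a
Brownian motion $B$ such that for all $n\ge2$ and $x\ge0$,
\[
P\Big\{\max_{k\le n}|S_k-B(k)|>C(\log n+x)\Big\}\le e^{-x}.
\]
\end{thm}

In particular $S_n-B(n)=O(\log n)$ a.s., and by B\'artfai \cite{Ba} the error
cannot be $o(\log n)$ unless $X_1$ is normal. Sakhanenko \cite{Sa} treated
independent terms with different laws. Other proofs, for the simple random walk,
are in \cite{Ch,Kr}.

The usual route to comparable results under dependence is a reduction to
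independent summands. Merlev\`ede and Rio \cite{MR2} use regeneration to get
$O(\log n)$ for geometrically ergodic Markov chains with a one-step
minorization. Berkes, Liu and Wu \cite{BLW} get $o(n^{1/p})$ for functions of
i.i.d.\ innovations; see also the recent preprint \cite{New}. Without such
structure one couples successive block sums with normal variables conditionally
on the past \cite{BP,MR1,DMR}. With blocks of length $l$ this leaves an error of
order $\sqrt l+\sqrt{n/l}\ge n^{1/4}$, even when each block sum is coupled with
bounded error. We keep three examples in mind.\medskip

\noindent\textbf{Example 1.} Let $G_1,G_2,\ldots$ be i.i.d.\ invertible
$d\times d$ matrices, $d\ge2$, with $E\max(\|G_1\|,\|G_1^{-1}\|)^s<\infty$ for
some $s>0$. Assume that the semigroup generated by their support is strongly
irreducible and contracting. Le Page \cite{LP} (see \cite[Chapter V]{BL}) proved
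that there are $\mu$, $\sigma>0$ and $C$ such that for all unit vectors $u$ and
all $n\ge1$,
\begin{equation}
\sup_t\big|P\{\log|G_n\cdots G_1u|-n\mu\le t\sigma\sqrt n\}-\Phi(t)\big|
\le C/\sqrt n .\label{LePage}
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\varphi$ will be
its density. The Brownian approximation in \cite{CDM} has a higher power of
$\log n$ as its error.\smallskip

\noindent\textbf{Example 2.} Let $X_1,X_2,\ldots$ be strictly stationary,
centered and bounded, with strong mixing coefficients $\alpha(n)\le e^{-cn}$ for
some $c>0$, and with $\sigma^2=\lim ES_n^2/n>0$. Such sequences satisfy
(\ref{KM}) by \cite{MPR}, and they were one of the motivations for \cite{KM2}.
The best error known to us for the whole class is $o(n^{1/4}(\log n)^{1/4})$,
due to Dedecker, Merlev\`ede and Rio \cite{DMR}.\smallskip

\noindent\textbf{Example 3.} Let $S_n$ be the number of sites visited at times
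$1,\ldots,n$ by simple random walk on $\mathbb Z^d$, $d\ge5$. Its variance is
asymptotic to a positive multiple of $n$ \cite{JO}. Hamana \cite{Ha} obtained a
Brownian approximation with a polynomial error.\medskip

Our main result says that in Theorem \ref{T1} independence can be replaced by
the conclusion of the Berry--Esseen theorem.

\begin{thm}
\label{T2} Assume that for some $A\ge1$ and all $m\ge0$ and $n\ge1$, almost
surely,
\begin{align}
\sup_t\big|P_m\{S(m+1,m+n)\le t\sqrt n\}-\Phi(t)\big|&\le A/\sqrt n,\label{BE}\\
P_m\{|X_{m+1}|>At\}&\le A^{-2}e^{-t}\quad\text{for }t\ge1.\label{tail}
\end{align}
Then there is a Brownian motion $B$ such that for all $n\ge2$ and $x\ge0$,
\begin{equation}
P\Big\{\max_{k\le n}|S_k-B(k)|>CA(\log n+x)\Big\}\le e^{-x},\label{main}
\end{equation}
where $C$ is an absolute constant. This remains true if (\ref{BE}) is weakened to
\begin{equation}
\sup_t\left|E_m\Phi\Big(t-\frac{S(m+1,m+n)}{\sqrt n}\Big)
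-\Phi\Big(\frac t{\sqrt2}\Big)\right|\le\frac A{\sqrt n}.\label{sBE}
\end{equation}
\end{thm}

Condition (\ref{sBE}) follows from (\ref{BE}) by convolution with the standard
normal law. Condition (\ref{tail}) holds if $|X_i|\le A$. It also holds for all
large $A$ if $E_me^{s|X_{m+1}|}$ is uniformly bounded for some $s>0$. Its form
is chosen to make (\ref{main}) linear in $A$. Notice that (\ref{BE}) concerns
one sum at a time and involves no Cram\'er-type expansion or local limit
theorem.

In Examples 2 and 3 some rare pasts have a long influence, so we also give a
version that allows for them. Let $\mathcal C_k$ be the class of $C^3$ functions
with $|f^{(j)}|\le k^{(1-j)/2}$ for $j=1,2,3$. For integrable $X_i$, a standard
normal $Z$ and $0\le m<l$, put
\begin{align*}
\delta(m,l)&=\sup_{f\in\mathcal C_{l-m}}
\big|E_mf(S(m+1,l))-Ef(\sqrt{l-m}\,Z)\big|,\\
\Gamma_n&=\max_{0\le m<l\le n}\big(|X_l|+\delta(m,l)\big).
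\end{align*}
Thus $\delta(m,l)$ is at most the Wasserstein distance $W_1$ between the
conditional law of $S(m+1,l)$ and $N(0,l-m)$.

\begin{thm}
\label{T3} Let the $X_i$ be integrable. For every $n\ge2$ and $A\ge1$ there is a
Brownian motion $B$, independent of $\mathcal F_0$, such that for all $x\ge0$,
\[
P\Big\{\max_{k\le n}|S_k-B(k)|>CA(\log n+x)\Big\}\le e^{-x}+E(\Gamma_n/A-1)_+,
\]
where $C$ is an absolute constant. If for some $c>0$
\begin{equation}
E(\Gamma_n-c\log n)_+=O(1/n),\label{Gamma}
\end{equation}
then there is a Brownian motion with $S_n-B(n)=O((\log n)^2)$ a.s.
\end{thm}

We need two lemmas on standard normal vectors. The Euclidean norm is denoted by
$|\cdot|$. In the first lemma it is essential that the bound holds almost surely
and does not depend on the dimension.

\begin{lem}
\label{L1} There are absolute constants $\eta_0,C_0>0$ with the following
property. Let $\gamma$ be the standard normal law on a Euclidean space, and let
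$\zeta$ be a linear form of norm one. Let $\nu$ be a probability measure
proportional to $f\,d\gamma$, where $|\log f|\le\eta(1+|\zeta|)$ and
$\eta\le\eta_0$. Then $\nu$ and $\gamma$ have a coupling $(\hat b,b)$ with
$|\hat b-b|\le C_0\eta$ a.s.
\end{lem}

\begin{proof}
We take $\eta_0\le1$. Let $F$ be a Borel set with $\gamma(F)=\Phi(-r)$, $r\ge0$,
and put $\lambda=1+r$. Since $\gamma(F)\ge\varphi(\lambda)$, the
$\gamma$-average of $e^{\lambda|\zeta|}$ over $F$ is at most
$2e^{\lambda^2/2}/\varphi(\lambda)\le e^{3\lambda^2}$. By Jensen's inequality
the averages of $e^{\pm\eta|\zeta|}$ over $F$ lie between $e^{-3\eta\lambda}$
and $e^{3\eta\lambda}$. So the average of $f$ lies between $e^{-4\eta\lambda}$
and $e^{4\eta\lambda}$. Using two complementary half-spaces we also get
$|\log\int f\,d\gamma|\le4\eta$. Hence
\[
|\log\nu(F)-\log\gamma(F)|\le8\eta(1+r).
\]
On $[-r-1,-r+1]$ we have $(\log\Phi)'\ge c(1+r)$ with an absolute $c>0$.
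Therefore, if $C_0=8/c$ and $C_0\eta\le1$,
\[
|\Phi^{-1}(\nu(F))-\Phi^{-1}(\gamma(F))|\le C_0\eta .
\]
Taking complements extends this to all $F$ with $0<\gamma(F)<1$. By the Gaussian
isoperimetric inequality \cite{Bo,ST}, the closed $C_0\eta$-neighborhood of $F$
has $\gamma$-measure at least
$\Phi(\Phi^{-1}(\gamma(F))+C_0\eta)\ge\nu(F)$. The same conclusion is trivial
when $\gamma(F)$ is $0$ or $1$. By Strassen's theorem \cite{St}, its validity
for all closed $F$ is equivalent to the existence of the coupling.
\end{proof}

The coupling can be chosen measurably in $\nu$: apply
\cite[Corollary 5.22]{Vi} to the cost $\min\{1,(|\hat b-b|-C_0\eta)_+\}$. We may
therefore use the lemma for conditional laws.

From now on $(m,l]$ is an interval of integers, and $w[J]=\sum_{i\in J}w_i$.
Given an integer $L\ge1$, a \emph{block} is an interval $I=(iv,(i+1)v]$ with
$v=2^jL$ and $i,j\ge0$. Its \emph{window} is $I^*=(iv,(i+2)v]$. Blocks of length
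$L$ are \emph{leaves}. The other blocks are \emph{inner}, and $I'$, $I''$ denote
the left and right halves of an inner block $I$.

\begin{lem}
\label{L2} There is an absolute constant $R>1$ such that for i.i.d.\ standard
normal $w_i$ and every finite family $\mathcal B$ of blocks,
\[
P\big\{|w[I^*]|>(R-1)\sqrt{|I^*|}\text{ for all }I\in\mathcal B\big\}
\le e^{-18|\mathcal B|}.
\]
\end{lem}

\begin{proof}
We use the standard sparse family argument of harmonic analysis. Ordered by
inclusion, $\mathcal B$ is a forest. The set $\mathcal B'$ of its members with
at most one child has at least $|\mathcal B|/2$ elements. From each
$I\in\mathcal B'$ remove its child, if there is one. The remaining sets are
disjoint and have at least $|I^*|/4$ points each. At these points the uncentered
Hardy--Littlewood maximal function of $w$ is at least $|w[I^*]|/|I^*|$. The
maximal inequality in $\ell^2$ gives, for every vector $w$,
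\[
Q(w):=\sum_{I\in\mathcal B'}\frac{w[I^*]^2}{|I^*|}\le c|w|^2
\]
with an absolute $c$. So the quadratic form $Q$ has its eigenvalues in $[0,c]$,
and its trace is $|\mathcal B'|$. Diagonalizing it we find
$Ee^{Q/(4c)}\le e^{|\mathcal B'|/(2c)}$. The probability in question is thus at
most $\exp\{-((R-1)^2-2)|\mathcal B'|/(4c)\}$, and we take $R$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We assume (\ref{tail}) and (\ref{sBE}). As in \cite{KMT} we work on a dyadic
tree, but we go from the leaves to the root. As in Lindeberg's method, we
replace the $X_i$ by normal variables from right to left, and use those already
built for smoothing. Each block leaves a remainder. Its parent absorbs a bounded
part of the remainder into the normal variables, restores their law by Lemma
\ref{L1}, and passes on what is left.

Put $\theta=\varphi(R+3)/6$. We choose absolute constants $q\ge3$ large,
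$\varepsilon\le1$ small and $D$ large, in this order, and set
\[
L=\lceil DA^2\rceil,\qquad a=\varepsilon\sqrt L,\qquad K=qa .
\]
We require
\begin{equation}
72e^{-q}\le\theta,\qquad q^2\varepsilon\le\theta,\qquad
(R+4)q\varepsilon\le\eta_0,\qquad A\le\theta a.\label{const}
\end{equation}
The last condition holds once $D\ge(\theta\varepsilon)^{-2}$. Step 4 adds one
upper bound on $\varepsilon$ in terms of $q$, and Step 1 adds lower bounds on
$D$ in terms of $\varepsilon$. By \emph{fresh} random variables we mean ones
independent of the filtration and of everything used before.\medskip

\noindent\textbf{Step 1. Sums of length $L$.} Let $\lambda=12/\varepsilon$ and
\[
\psi=\sup_m\big\|E_m\exp\{\lambda M(m+1,m+L)/\sqrt L\}\big\|_\infty .
\]
For large $D$ this is finite by (\ref{tail}). We bound it by Ottaviani's
argument. Let $h>0$. By (\ref{sBE}) and the symmetry of the normal law, for
$L\le k\le2L$,
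\[
P_m\{|S(m+1,m+k)|>h\sqrt L\}\le p:=4\Phi(-h/2)+4/\sqrt D .
\]
Let $T$ be the first $l\in(m,m+L]$ with $|S(m+1,l)|>2h\sqrt L$, and let
$T=\infty$ if there is none. If $T<\infty$, then $|S(m+1,m+2L)|$ or
$|S(T+1,m+2L)|$ exceeds $h\sqrt L$. Hence $P_m\{T<\infty\}\le2p$.

For $X^*=\max_{m<i\le m+L}|X_i|$, condition (\ref{tail}) gives
$E_me^{X^*/(2A)}\le2+LA^{-2}\le D+3$. So for large $D$, by Jensen's inequality,
\[
E_me^{2\lambda X^*/\sqrt L}\le(D+3)^{4\lambda/\sqrt D}\le2 .
\]
Now
\[
M(m+1,m+L)\le2h\sqrt L+1\{T<\infty\}\big(|X_T|+M(T+1,T+L)\big).
\]
Conditioning on $\mathcal F_T$ and then using the Cauchy--Schwarz inequality, we
get $\psi\le e^{2\lambda h}(1+2\sqrt p\,\psi)$. Choose $h=h(\varepsilon)$ and
then $D$ so large that $2\sqrt p\,e^{2\lambda h}\le1/2$. Then
\begin{equation}
\psi\le2e^{2\lambda h}.\label{psi}
\end{equation}

For a leaf $I=(m,m+L]$, let $Z_I$ be the standard normal variable obtained from
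$S(m+1,m+L)$ by the conditional quantile transform given $\mathcal F_m$, with a
fresh uniform variable to split atoms. It is independent of $\mathcal F_m$. Put
$\rho_I=S(m+1,m+L)-\sqrt L\,Z_I$. We claim that for large $D$,
\begin{equation}
E_m\exp\{6|\rho_I|/a\}\le2 .\label{leaf}
\end{equation}
Indeed, consider laws $\nu_j$ with $\int e^{\lambda|t|}d\nu_j\le2e^{2\lambda h}$
whose convolutions with $N(0,1)$ tend to $N(0,2)$. Characteristic functions show
that $\nu_j\to N(0,1)$, so the quantile functions $Q_j$ converge pointwise to
$\Phi^{-1}$. By uniform integrability,
$\int_0^1\exp\{\lambda|Q_j-\Phi^{-1}|/2\}\to1$. Since
$6/a=\lambda/(2\sqrt L)$, it follows from (\ref{sBE}) and (\ref{psi}) that
(\ref{leaf}) holds once $D$ exceeds a bound depending only on
$\varepsilon$.\medskip

\noindent\textbf{Step 2. The order of the construction.} Fix $n_0=2^NL$. We
build an array $w$, which at the start consists of fresh standard normal
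variables indexed by $(n_0,2n_0]$. We treat the blocks contained in $(0,n_0]$ in
decreasing order of their left endpoints, and those with the same left endpoint
in increasing order of length. Each block $I$ receives a remainder $\rho_I$. The
following property will be maintained.

\begin{quote}
$(*)$ After a block with left endpoint $m$ has been treated, $w$ is indexed by
$(m,2n_0]$, is standard normal, and is independent of $\mathcal F_m$.
\end{quote}

To treat a leaf $I$, we adjoin coordinates $w_i$, $i\in I$, drawn with fresh
randomness from the standard normal law conditioned on $w[I]=\sqrt L\,Z_I$. The
remainder is the one defined in Step 1. The old array is independent of
$\mathcal F_{m+L}$, so $(*)$ is preserved.

To treat an inner block $I$ with left endpoint $m$, we add to $w$ a vector $H_I$
supported on $I^*$, and set
\begin{equation}
\rho_I=\rho_{I'}+\rho_{I''}-H_I[I^*].\label{cons}
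\end{equation}
The vector $H_I$ is defined in Step 3. It depends only on
$\mathcal F_m$-measurable quantities, on $\rho_{I'}+\rho_{I''}$, on the
restriction of $w$ to $I^*$, and on fresh variables.

Let $I=(m,m+2v]$ be the inner block about to be treated, so that
$I^*=(m,m+4v]$. Let $V$ be the present restriction of $w$ to $I^*$, and let $U$
consist of its first $3v$ coordinates. Put $y=V[I^*]$ and
$\rho=\rho_{I'}+\rho_{I''}$. We have three facts.

\begin{enumerate}
\item[(a)] $V$ is standard normal and independent of $\mathcal F_m$.
\item[(b)] The last $v$ coordinates of $V$ are independent of
$(\mathcal F_m,U,\rho)$.
\item[(c)] $y+\rho$ is the sum of $S(m+1,m+2v)$ and an $N(0,2v)$ variable
independent of $\mathcal F_{m+2v}$.
\end{enumerate}

Fact (a) is $(*)$ for $I'$. For the others, let $W$ be the array just before the
first sub-block of $I$ was treated. It is indexed by $(m+2v,2n_0]$ and is
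independent of $\mathcal F_{m+2v}$. The proper sub-blocks of $I$ have windows
inside $(m,m+3v]$, so they neither use nor change any coordinate beyond $m+3v$.
This gives (b). Summing (\ref{cons}) over the inner ones gives
\[
y+\rho=S(m+1,m+2v)+W\big[(m+2v,m+4v]\big],
\]
which is (c). Likewise, the coordinates beyond $m+4v$ are independent of
everything used in treating $I$. To preserve $(*)$ it is thus enough to make
$V+H_I$ standard normal and independent of $\mathcal F_m$.\medskip

\noindent\textbf{Step 3. The treatment of an inner block.} Put
$\kappa=K/\sqrt v\le q\varepsilon\le1/2$. Let $\bar\rho$ be the point of
$[-K,K]$ nearest to $\rho$, and let
\[
\chi(t)=\min\big\{1,\,(R+1-|t|/\sqrt{4v})_+\big\}.
\]
With a fresh uniform variable produce $\xi\in\{0,1\}$ that equals $1$ with
probability $\chi(y)$. Let $\hat V$ be obtained from $V$ by adding
$\xi\bar\rho/v$ to each of the last $v$ coordinates. Its coordinates have sum
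$\hat y=y+\xi\bar\rho$. Let $\hat b$ be its orthogonal projection on the
hyperplane of vectors with sum zero.

Consider a point of $\mathbb R^{4v}$ whose first $3v$ coordinates form the
vector $u$, whose last $v$ coordinates have sum $s$, and whose total sum is $t$.
By (a) and (b), the density of $\hat V$ given $\mathcal F_m$, relative to the
standard normal law, takes at this point the value
\[
f=1-\chi(t)+E\Big[\chi(t-\bar\rho)\exp\Big\{\frac{\bar\rho s}v
-\frac{\bar\rho^2}{2v}\Big\}\,\Big|\,\mathcal F_m,\,U=u\Big].
\]
If $|t|\ge(R+2)\sqrt{4v}$, then $f=1$. In any case $1-\chi(t)$ and
$\chi(t-\bar\rho)$ are non-negative, and their sum is within $\kappa/2$ of $1$.
Hence $|\log f|\le\kappa(2+|s|/\sqrt v)$. Moreover
$s=t/4+\zeta\sqrt{3v}/2$, where $\zeta$ is a linear form of norm one on the
hyperplane. So for every $t$,
\[
|\log f|\le(R+4)\kappa(1+|\zeta|).
\]

Given $\mathcal F_m$ and $\hat y=t$, the law of $\hat b$ is proportional to $f$
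times the standard normal law on the hyperplane. By (\ref{const}), Lemma
\ref{L1} applies to it. We obtain a vector $b$ that is standard normal on the
hyperplane, is independent of $(\mathcal F_m,\hat y)$, and satisfies
$|b-\hat b|\le C_0(R+4)\kappa$.

Let $F$ be the distribution function of $\hat y$ given $\mathcal F_m$, which is
continuous. Put $\tilde y=\sqrt{4v}\,\Phi^{-1}(F(\hat y))$. This variable is
$N(0,4v)$ and independent of $\mathcal F_m$. From $|\hat y-y|\le K$ we get
\[
\Phi\big((t-K)/\sqrt{4v}\big)\le F(t)\le\Phi\big((t+K)/\sqrt{4v}\big),
\]
and therefore $|\tilde y-\hat y|\le K$. Define $H_I$ by
\[
V+H_I=b+\frac{\tilde y}{4v}(1,\ldots,1).
\]
The right side is standard normal and independent of $\mathcal F_m$, so $(*)$ is
preserved. With an absolute constant $C_1$ that does not depend on
$q$, $\varepsilon$ or $D$, we have
\begin{equation}
|H_I|\le\frac{C_1K}{\sqrt{|I^*|}},\qquad
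\rho_I=(\rho-\xi\bar\rho)+(\hat y-\tilde y).\label{move}
\end{equation}

For an interval $J$, the Cauchy--Schwarz inequality gives
$|H_I[J]|\le C_1K\min\{1,\sqrt{|J|/|I^*|}\}$. A given integer $i$ lies in at
most two windows of each length. Hence, with $C_2$ depending only on $C_1$,
\begin{equation}
\sum_{I:\,i\in I^*}|H_I[J]|\le C_2K\log(2+|J|/L).\label{sum}
\end{equation}

In the next two steps we prove, by induction along the order of Step 2, that at
every inner block
\begin{equation}
|\hat y-\tilde y|\le a\quad\text{a.s.}\label{small}
\end{equation}

\noindent\textbf{Step 4. The remainders.} Stop the construction just after a
block with left endpoint $m$, and assume that (\ref{small}) has held so far. We
show that for any disjoint blocks $I_1,\ldots,I_r$ already treated,
\begin{equation}
E_m\exp\Big\{\frac1a\sum_{j=1}^r|\rho_{I_j}|\Big\}\le2\cdot6^r .\label{rem}
\end{equation}

Let $w$ be the present array. For a treated inner block $I$, let $\beta_I$ be
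the indicator of $\{|w[I^*]|>(R-1)\sqrt{|I^*|}\}$. We compare $w[I^*]$ with the
value $y$ that it had just before $I$ was treated. The difference is due to $I$
and to inner blocks treated later. None of these starts to the right of $I$, so
if its window meets $I^*$, then it contains the first point of $I$. By
(\ref{sum}), and since $|I^*|\ge4L$,
\[
|w[I^*]-y|\le C_2q\varepsilon\sqrt L\,\log(2+|I^*|/L)\le\sqrt{|I^*|},
\]
provided that $C_2q\varepsilon\le1$, which we assume. Thus $\beta_I=0$ implies
$\chi(y)=1$ and $\xi=1$. From (\ref{move}) and (\ref{small}) we now get
\[
|\rho_I|\le
\begin{cases}
(|\rho_{I'}|+|\rho_{I''}|-qa)_++a&\text{if }\beta_I=0,\\
|\rho_{I'}|+|\rho_{I''}|+a&\text{if }\beta_I=1.
\end{cases}
\]

Put $d_I=(|\rho_I|/a-1)_+$. Let $\omega_I=3\beta_I-1$ for inner blocks and
$\omega_I=|\rho_I|/a-1$ for leaves. Then $d_I=(\omega_I)_+$ for leaves, and
since $q\ge3$,
\[
d_I\le(d_{I'}+d_{I''}+\omega_I)_+
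\]
for inner blocks. This is the recursion of parking on a tree (see \cite{GP}).
Iterating it gives
\[
\sum_{j=1}^rd_{I_j}\le\max_{\mathcal T}\sum_{I\in\mathcal T}\omega_I .
\]
Here $\mathcal T$ runs over the unions of $r$ subtrees, of which the $j$th is
empty or is a subtree of descendants of $I_j$ rooted at $I_j$. There are at most
$2^{r+2k}$ such $\mathcal T$ with $k$ elements. Indeed, $\mathcal T$ is
determined by asking in turn whether it contains each $I_j$ and each half of a
block already found in it.

Let $\mathcal T$ have $k_1$ inner blocks and $k_2$ leaves. Use
$e^{18\beta_I}\le1+e^{18}\beta_I$, expand the product, and apply $(*)$ and Lemma
\ref{L2}. This gives the first of the bounds
\[
E_m\exp\Big\{18\sum_{I\in\mathcal T\text{ inner}}\beta_I\Big\}\le2^{k_1},\qquad
E_m\exp\Big\{\frac6a\sum_{I\in\mathcal T\text{ leaf}}|\rho_I|\Big\}\le2^{k_2}.
\]
For the second, integrate out the uniform variables of Step 1 and apply
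(\ref{leaf}) to the leaves from right to left. By the Cauchy--Schwarz
inequality, $E_m\exp\{3\sum_{\mathcal T}\omega_I\}\le(\sqrt2e^{-3})^{k_1+k_2}$.
Therefore
\[
E_m\exp\Big\{3\sum_{j=1}^rd_{I_j}\Big\}
\le2^r\sum_{k\ge0}(4\sqrt2e^{-3})^k\le2^{r+1}.
\]
Since $|\rho_I|/a\le1+3d_I$ and $2e<6$, this proves (\ref{rem}).\medskip

\noindent\textbf{Step 5. Use of the Berry--Esseen bound.} We return to the block
$I$ of Step 3, and assume (\ref{small}) for the earlier blocks. The block
treated last is $I'$. So (\ref{rem}) applies to $I'$ and $I''$, and gives
\begin{equation}
E_m|\rho-\bar\rho|=E_m(|\rho|-qa)_+\le72e^{-q}a\le\theta a .\label{over}
\end{equation}
By the definition of $\hat y$,
\begin{equation}
F(t)-\Phi(t/\sqrt{4v})
=E_m\big[\chi(y)\big(1\{y+\bar\rho\le t\}-1\{y\le t\}\big)\big].\label{F}
\end{equation}

The two indicators agree unless $|y-t|\le K$, an event of conditional
probability at most $\kappa$. So replacing $\chi(y)$ by $\chi(t)$ changes the
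right side by at most $\kappa^2$. By (b), the density of $y$ given
$(\mathcal F_m,U,\rho)$ is at most $1/\sqrt v$. So replacing next $\bar\rho$ by
$\rho$ changes it by at most $E_m|\rho-\bar\rho|/\sqrt v$. What remains is
\[
\chi(t)\big(P_m\{y+\rho\le t\}-\Phi(t/\sqrt{4v})\big).
\]
By (c) and (\ref{sBE}) this is at most $A/\sqrt{2v}$ in absolute value. We also
have $\kappa^2\sqrt v\le q^2\varepsilon a$. Hence (\ref{const}) and (\ref{over})
yield
\[
\sup_t|F(t)-\Phi(t/\sqrt{4v})|\le3\theta a/\sqrt v .
\]

If $|\hat y|\ge(R+2)\sqrt{4v}$, then (\ref{F}) vanishes at $t=\hat y$, and
$\tilde y=\hat y$. Otherwise both $\hat y/\sqrt{4v}$ and $\tilde y/\sqrt{4v}$
lie in $[-R-3,R+3]$. Since $\Phi(\tilde y/\sqrt{4v})=F(\hat y)$, the mean value
theorem gives
\[
|\hat y-\tilde y|\le\frac{\sqrt{4v}}{\varphi(R+3)}\cdot\frac{3\theta a}{\sqrt v}=a .
\]
This completes the induction.\medskip

\noindent\textbf{Step 6. The distance between the paths.} Let $w$ be the final
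array. It is standard normal and independent of $\mathcal F_0$. Put
$\Delta_k=S_k-w[(0,k]]$.

First let $k\le n_0$ be a positive multiple of $L$. Then $(0,k]$ is the union of
its maximal blocks $I_1,\ldots,I_r$, where $r\le1+\log_2(k/L)$. Summing
(\ref{cons}) over the inner blocks contained in $(0,k]$ gives
\[
\Delta_k=\sum_{j=1}^r\rho_{I_j}+\sum_{I\subset(0,k]}H_I\big[(k,2k]\big]
-\sum_{I\not\subset(0,k]}H_I\big[(0,k]\big].
\]
Only blocks with $k\in I^*$ contribute to the last two sums. By (\ref{sum}) and
(\ref{rem}), $Ee^{|\Delta_k|/a}\le(2+k)^{C_3}$ with an absolute $C_3$.

For general $k\le n_0$, let $l\ge0$ be the largest multiple of $L$ not exceeding
$k$. Then
\[
|\Delta_k|\le|\Delta_l|+M(l+1,l+L)+\big|w[(l,k]]\big| .
\]
We apply H\"older's inequality, use (\ref{psi}) and $a\le\sqrt L$, and sum over
$k$. With an absolute $C_4$ we obtain
\[
E\exp\Big\{\frac1{3\sqrt L}\max_{k\le n}|\Delta_k|\Big\}\le n^{C_4},
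\qquad2\le n\le n_0 .
\]
Interpolate the partial sums of $w$ to a Brownian motion. Since
$\sqrt L\le A\sqrt{D+1}$, Markov's inequality gives (\ref{main}) for all
$n\le n_0$, with a constant that does not depend on $N$.

Finally, extend $w$ by fresh normal variables to an infinite sequence and let
$N\to\infty$. The joint laws of $(X,w)$ have fixed marginals, so a subsequence
converges weakly. The events in (\ref{main}) are open, so the limit satisfies
(\ref{main}) for all $n$ and $x$. We draw $w$ from its conditional law given $X$
under this limit and interpolate again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $Y_m=E_m\Gamma_n$. Let $T$ be the first $m\le n$ with $Y_m>2A$, and let
$T=n+1$ if there is none. On $\{T\le n\}$ we have $E_T(\Gamma_n-A)_+\ge A$, so
\[
P\{T\le n\}\le E(\Gamma_n/A-1)_+ .
\]
Take fresh standard normal $N_1,N_2,\ldots$. Put $X_i'=X_i$ for $i<T$ and
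$X_i'=N_i$ for $i\ge T$, with sums $S'(k,l)$ and the filtration
$\mathcal F_{m\wedge n}\vee\sigma(N_1,\ldots,N_m)$. For $i<T$ we have
$|X_i|\le Y_i\le2A$. Hence $X'$ satisfies (\ref{tail}) with $7A$ in place of
$A$.

We claim that its quantities $\delta'(m,l)$ are at most $7A$. They vanish if
$T\le m$ or $m\ge n$, so assume $T>m$ and $m<n$. The classes $\mathcal C_k$
decrease in $k$, and are stable under translation and under convolution with a
normal law. We may therefore assume $l\le n$. Let $f\in\mathcal C_{l-m}$. On
$\{T>l\}$ the sums $S(m+1,l)$ and $S'(m+1,l)$ agree. On $\{T\le l\}$, with
$\delta(l,l)=0$,
\[
|E_Tf(S(m+1,l))-E_Tf(S'(m+1,l))|\le\delta(T,l)+|X_T|+1\le2Y_T+1 .
\]
It follows that $\delta'(m,l)\le\delta(m,l)+2Y_m+1\le3Y_m+1\le7A$.

The function $s\mapsto\sqrt k\,\Phi(t-s/\sqrt k)$ belongs to $\mathcal C_k$, so
$X'$ satisfies (\ref{sBE}) with $7A$. Apply the construction above to $X'$ with
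a fixed $n_0\ge n$. This proves the first assertion. The Brownian motion is
independent of $\mathcal F_0$, and it is built from $\mathcal F_n$-measurable
and fresh variables.

Under (\ref{Gamma}), apply this to each interval $(n_{i-1},n_i]$, where
$n_i=2^{2^i}$, with $A=1+c\log n_i$ and $x=\log n_i$. By the last remark the
resulting Brownian pieces are independent, and we join them. By the
Borel--Cantelli lemma the error on the $i$th interval is a.s.\ $O(4^i)$. These
errors add up to $O((\log n)^2)$ at time $n$.
\end{proof}

Together with the classical Berry--Esseen theorem, Theorem \ref{T2} gives a new
proof of Theorem \ref{T1}. By B\'artfai's result, the term $\log n$ in
(\ref{main}) cannot be improved.

The assumptions of Theorem \ref{T2} also give a maximal inequality of the type
(\ref{KM}) with the exact Gaussian constant. For $b=2CA$, a constant $C'$
depending only on $A$, and all $m\ge0$, $n\ge2$ and $t\ge0$,
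\[
P\{M(m+1,m+n)>t\}\le C'\exp\left\{-\frac{t^2}{2(n+bt)}\right\}.
\]
To see this, take $x=t^2/(2(n+bt))$ and $u=CA(\log n+x)$, and apply
(\ref{main}) to the shifted sequence. The left side is at most
\[
e^{-x}+2\exp\Big\{-\frac{t^2}{2n}+\frac{tu}n\Big\}
=e^{-x}+2\exp\Big\{-x+\frac{CAt(\log n-x)}n\Big\}.
\]
This suffices if $x\ge\log n$. Otherwise $t\le\sqrt{2n\log n}+2b\log n$, so
$t(\log n)/n$ is bounded in terms of $A$.

We now return to the examples. In what follows $C$ may depend on the
model.\medskip

\noindent\textbf{Application 1.} In Example 1 fix a unit vector $u$, and put
$S_n=(\log|G_n\cdots G_1u|-n\mu)/\sigma$ and
$\mathcal F_m=\sigma(G_1,\ldots,G_m)$. Given $\mathcal F_m$, the later
increments are those of the same model started from another unit vector. So
(\ref{LePage}) gives (\ref{BE}), and the moment condition gives (\ref{tail}) for
large $A$. Hence (\ref{main}) holds, and
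\[
\log|G_n\cdots G_1u|=n\mu+\sigma B(n)+O(\log n)\quad\text{a.s.}
\]

\noindent\textbf{Application 2.} In Example 2 use the natural filtration and
scale so that $\sigma=1$. Dedecker and Rio \cite{DR} proved a mean central limit
theorem which covers bounded stationary sequences with $\sum k\alpha(k)<\infty$.
It states that the $W_1$ distance between the law of $S_k$ and $N(0,k)$ is
bounded in $k$.

Let $r\ge1$. If $l-m\le r$, then $\delta(m,l)\le Cr$. Otherwise the variable
$\tilde S=S(m+r+1,l)$ is within $Cr$ of $S(m+1,l)$, and so
\[
\delta(m,l)\le Cr+\int\big|P_m\{\tilde S\le t\}-P\{\tilde S\le t\}\big|\,dt .
\]
For $l\le n$ the integrand vanishes outside $[-Cn,Cn]$, and its expectation is
at most $2\alpha(r)$. Thus $E(\Gamma_n-Cr)_+\le Cn^3\alpha(r)$. Taking for $r$ a
large multiple of $\log n$ we get (\ref{Gamma}). In the original scale,
\[
S_n=\sigma B(n)+O((\log n)^2)\quad\text{a.s.}
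\]

\noindent\textbf{Application 3.} We treat Example 3 in the general setting of
Mathieu and Sisto \cite{MS}. Let $\xi_1,\xi_2,\ldots$ be the i.i.d.\ steps of a
random walk on a countable group, with their natural filtration. Let
$S_n=f_n(\xi_1,\ldots,\xi_n)$, $S_0=0$, and define the defects
\[
D_{m,k}=S_{m+k}-S_m-f_k(\xi_{m+1},\ldots,\xi_{m+k}).
\]
Assume that for some $s>0$,
\begin{equation}
\sup_{m,k}\Big(E|D_{m,k}|^3+Ee^{sE_m|D_{m,k}|}+Ee^{s|X_{m+1}|}\Big)<\infty .
\label{defect}
\end{equation}
By \cite[Lemma 3.4 and Theorem 4.1]{MS}, $|ES_k-k\mu|\le C$ for some $\mu$, and
$\sigma^2=\lim\operatorname{Var}(S_k)/k$ exists. We show that if $\sigma>0$, then
\begin{equation}
S_n=n\mu+\sigma B(n)+O((\log n)^2)\quad\text{a.s.}\label{add}
\end{equation}

Normalize so that $\mu=0$ and $\sigma=1$. The standard deviations $s_k$ of $S_k$
satisfy $|s_{2k}-\sqrt2s_k|\le C$, and iteration gives $|s_k-\sqrt k|\le C$. For
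$k\ge2$ put $i=\lfloor k/2\rfloor$ and $j=k-i$. Then
\[
\|S_k\|_3\le\big(\|S_i\|_3^3+\|S_j\|_3^3+Ck^{3/2}\big)^{1/3}+C .
\]
Since $i^{3/2}+j^{3/2}\le\frac34k^{3/2}$, induction gives
$\|S_k\|_3\le C\sqrt k$. So for large $k$ the variable
$U_k=\sqrt k(S_k-ES_k)/s_k$ satisfies $\|U_k-S_k\|_3\le C$. Consequently
$U_k=U+D'$, where $U$ is a sum of independent copies of $U_i$ and $U_j$, and
$\|D'\|_3\le C$.

Let $z_k=\sup\{|Ef(U_k)-Ef(\sqrt kZ)|:|f'''|\le1\}$, which is Zolotarev's
distance. The variables $U_k$ and $U$ have the same mean and variance. In
comparing them we may therefore subtract a quadratic polynomial from $f$ and
assume $|f'(t)|\le t^2$. This gives
\[
|Ef(U_k)-Ef(U)|\le E\big[|D'|(|U|+|D'|)^2\big]\le Ck .
\]
Replacing the two summands of $U$ by normal variables one at a time, we get
$z_k\le z_i+z_j+Ck$. Hence $z_k\le Ck\log2k$, and for all $m$ and $k$,
\[
\delta(m,m+k)\le C\log2k+E_m|D_{m,k}| .
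\]
Now (\ref{defect}) implies (\ref{Gamma}), and (\ref{add}) follows from Theorem
\ref{T3}.

In Example 3 we have $0\le X_i\le1$. Reverse the walk before time $m$. Then
$|D_{m,k}|$ is at most the number $J$ of pairs of times at which two independent
infinite walks $Y$ and $Y'$, started at the origin, occupy the same site. For
$d\ge5$ the Green function $G$ is square summable. Ordering the visits to three
sites in all possible ways gives $EJ^3\le36(\sum_xG(x)^2)^3$. Also
$E[J\,|\,Y]=\sum_iG(Y_i)$. The mean of this sum is at most $\sum_xG(x)^2$ from
every starting point, so it has an exponential moment by Khasminskii's lemma.
Thus (\ref{defect}) holds, and the range satisfies (\ref{add}).

The same conclusion holds for the word length of a random walk on a finitely
generated acylindrically hyperbolic group, when the steps have an exponential
moment and their support generates the group. Indeed, in this case the defects
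have uniform exponential tails and $\sigma>0$
\cite[Corollary 10.7 and Theorem 1.1]{MS}.\medskip

\noindent\textbf{Remark.} We do not know whether the exponent $2$ in
Applications 2 and 3 is optimal. Step 5 uses distribution functions, and we make
no claim about vector-valued sums.

\begin{thebibliography}{99}

\bibitem{Ba} P. B\'artfai, Die Bestimmung der zu einem wiederkehrenden Prozess
geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer
einzigen Realisation. \emph{Studia Sci. Math. Hungar.} \textbf{1} (1966).

\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, Koml\'os--Major--Tusn\'ady
approximation under dependence. \emph{Ann. Probab.} \textbf{42} (2014).

\bibitem{BP} I. Berkes and W. Philipp, Approximation theorems for independent
and weakly dependent random vectors. \emph{Ann. Probab.} \textbf{7} (1979).

\bibitem{Bo} C. Borell, The Brunn--Minkowski inequality in Gauss space.
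\emph{Invent. Math.} \textbf{30} (1975).

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with
Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

\bibitem{Ch} S. Chatterjee, A new approach to strong embeddings. \emph{Probab.
Theory Related Fields} \textbf{152} (2012).

\bibitem{CDM} C. Cuny, J. Dedecker and F. Merlev\`ede, Strong approximations for
a class of dependent random variables with semi-exponential tails. \emph{J.
Theoret. Probab.} \textbf{37} (2024).

\bibitem{DMR} J. Dedecker, F. Merlev\`ede and E. Rio, Deviation inequalities for
dependent sequences with applications to strong approximations.
arXiv:2307.02255.

\bibitem{DR} J. Dedecker and E. Rio, On mean central limit theorems for
stationary sequences. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
\textbf{44} (2008).

\bibitem{GP} C. Goldschmidt and M. Przykucki, Parking on a random tree.
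\emph{Combin. Probab. Comput.} \textbf{28} (2019).

\bibitem{Ha} Y. Hamana, An almost sure invariance principle for the range of
random walks. \emph{Stochastic Process. Appl.} \textbf{78} (1998).

\bibitem{JO} N. C. Jain and S. Orey, On the range of random walk. \emph{Israel
J. Math.} \textbf{6} (1968).

\bibitem{KM1} P. Kevei and D. M. Mason, A note on a maximal Bernstein
inequality. \emph{Bernoulli} \textbf{17} (2011).

\bibitem{KM2} P. Kevei and D. M. Mason, A more general maximal Bernstein-type
inequality. arXiv:1307.7932.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of
partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch.
Verw. Gebiete} \textbf{32} (1975) and \textbf{34} (1976).

\bibitem{Kr} M. Krishnapur, One idea and two proofs of the KMT theorems.
arXiv:2008.03287.

\bibitem{LP} \'E. Le Page, Th\'eor\`emes limites pour les produits de matrices
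al\'eatoires. In \emph{Probability Measures on Groups}, Lecture Notes in Math.
928, Springer, 1982.

\bibitem{MS} P. Mathieu and A. Sisto, Deviation inequalities and CLT for random
walks on acylindrically hyperbolic groups. arXiv:1411.7865.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad and E. Rio, Bernstein inequality and
moderate deviations under strong mixing conditions. In \emph{High Dimensional
Probability V}, IMS, 2009.

\bibitem{MR1} F. Merlev\`ede and E. Rio, Strong approximation of partial sums
under dependence conditions with application to dynamical systems.
\emph{Stochastic Process. Appl.} \textbf{122} (2012).

\bibitem{MR2} F. Merlev\`ede and E. Rio, Strong approximation for additive
functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.}
\textbf{20} (2015).

\bibitem{Sa} A. I. Sakhanenko, Rate of convergence in the invariance principle
for variables with exponential moments that are not identically distributed.
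\emph{Trudy Inst. Mat. (Novosibirsk)} \textbf{3} (1984).

\bibitem{New} Sharp dependence conditions for Koml\'os--Major--Tusn\'ady
approximation of stationary processes. Preprint, arXiv:2612.25775.

\bibitem{St} V. Strassen, The existence of probability measures with given
marginals. \emph{Ann. Math. Statist.} \textbf{36} (1965).

\bibitem{ST} V. N. Sudakov and B. S. Tsirelson, Extremal properties of
half-spaces for spherically invariant measures. \emph{J. Soviet Math.}
\textbf{9} (1978).

\bibitem{Vi} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
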